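\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,natbib,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{hyp}{Assumption}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Reading First-Difference Weights off a Conditional Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{acl} show that with time-varying effects, a first-difference regression may be biased when the treatment change is randomized, and may weight one period negatively when the whole treatment path is randomized. We give a simpler proof of their theorem. Conditioning on the randomized variable replaces the random coefficients by their means, and each of the two formulas is then read off one equation. The same step proves their three theorems on alternative estimators.
\end{abstract}

\section{Introduction}

Suppose that a researcher observes an outcome $Y_t$ and a treatment $D_t$ at two dates, and runs the first-difference (FD) regression of $\Delta Y$ on $\Delta D$. Let $\beta$ be the population slope, and let $S_t$ be a unit's treatment effect at date $t$. The main theorem of \citet{acl}, hereafter ACL, is their Theorem 1, which has two points. If $\Delta D$ is randomly assigned, $\beta$ equals $E(S_2)$ plus an omitted variable bias. If $(D_1,D_2)$ is randomly assigned, $\beta$ is a weighted sum of $E(S_1)$ and $E(S_2)$, and one weight may be negative. This note gives a simpler proof of both points, with no additional assumption.

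\medskip
To see the idea, consider first a model with no noise and no heterogeneity across units:
\begin{equation}\label{eq:toy}
\Delta Y=c+s_1(-D_1)+s_2D_2,
\end{equation}
where $c$, $s_1$, and $s_2$ are numbers. A regression slope is linear in the dependent variable, so the weights on $s_1$ and $s_2$ are the slopes from regressing $-D_1$ and $D_2$ on $\Delta D$. Now, a slope does not change if the dependent variable is replaced by its mean given the treatments. With randomized paths, that conditional mean has exactly the form \eqref{eq:toy}, with $s_t=E(S_t)$. The second point thus reduces to the noiseless model. The first reduces in the same way to the fact that a straight line is its own regression line.

\medskip
ACL's proof is already short, so we can save only a few steps. We remove the evaluation of three covariances involving unobservables, and the rearrangement that turns them into weights. The saving is larger for ACL's Theorems 2 to 4, which become cases of a single computation.

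\subsection*{Related literature}

The identification results below are ACL's, and only the argument is ours. We compare it with the proof in the June 2026 version of their paper, the simplest we know of. A precursor of the second point, for shift-share regressions, is Theorem 3 of \citet{dcl}, who also start from Equation \eqref{eq:model} below. \citet{huber} studies a related dependence on the baseline treatment, and his persistence factor is the period-two weight, computed conditional on covariates.

\medskip
Our tools are standard. That an outcome may be replaced by its conditional mean is the regression-CEF theorem in Chapter 3 of \citet{mhe}. They use it to derive the variance weights of \citet{angrist}, and Section \ref{sec:alt} follows that derivation; see \citet{jw} for a recent review of such weights. Interpreting weights as coefficients of auxiliary regressions is familiar from \citet{sa} and \citet{gardner}. \citet{bh} and \citet{chen} condition in the opposite direction, holding potential outcomes fixed and averaging over assignments. Our proofs do not invoke any of these results.

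\section{Set-up}

\paragraph{Causal model.}
For $t\in\{1,2\}$, a unit drawn from the population has potential outcomes $Y_t(d)$, treatment $D_t$, and observed outcome $Y_t=Y_t(D_t)$. The symbol $\Delta$ denotes the change from date one to date two. In particular, $\Delta Y(0)=Y_2(0)-Y_1(0)$.

\begin{hyp}\label{hyp:lin}
$Y_t(d)=Y_t(0)+S_td$ for $t\in\{1,2\}$, where $S_t$ is a random variable.
\end{hyp}
Subtracting the two observed outcomes gives
\begin{equation}\label{eq:model}
\Delta Y=\Delta Y(0)-S_1D_1+S_2D_2.
\end{equation}

\paragraph{Regression slopes.}
As in ACL, $\Delta Y$ and $\Delta D$ have finite second moments, $V(\Delta D)>0$, and the moments displayed in a formula are taken to exist. The slope from regressing a variable $W$ on an intercept and $\Delta D$ is
$$b(W)=\frac{cov(\Delta D,W)}{V(\Delta D)},$$
which is defined when $W$ and $\Delta D\times W$ are integrable. The map $b$ is linear, with $b(1)=0$ and $b(\Delta D)=1$. The FD coefficient is $\beta=b(\Delta Y)$.

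\section{Each decomposition of $\beta$ can be read off one conditional mean.}

\paragraph{Random assignment.}
Let $U=(\Delta Y(0),S_1,S_2)$ collect the coefficients in \eqref{eq:model}.

\begin{hyp}\label{hyp:fd}
$\Delta D\indep U$.
\end{hyp}

\begin{hyp}\label{hyp:path}
$(D_1,D_2)\indep U$.
\end{hyp}
Assumptions \ref{hyp:lin} to \ref{hyp:path} are ACL's Assumptions 2 to 4.

\begin{thm}[ACL, Theorem 1]\label{thm:main}
\leavevmode
\begin{enumerate}
\item Under Assumptions \ref{hyp:lin} and \ref{hyp:fd},
$$\beta=E(S_2)+\frac{cov(\Delta D,\Delta S\times D_1)}{V(\Delta D)}.$$
\item Under Assumptions \ref{hyp:lin} and \ref{hyp:path},
$$\beta=w_1E(S_1)+w_2E(S_2),\qquad
w_t=\frac{V(D_t)-cov(D_1,D_2)}{\sum_{t'=1}^2[V(D_{t'})-cov(D_1,D_2)]}.$$
\end{enumerate}
\end{thm}
\textbf{Proof}\\
Let $c=E(\Delta Y(0))$.\footnote{This requires no further moment condition. In Point 1, $S_2\Delta D$ is integrable by independence, hence so is $\Delta Y(0)=\Delta Y-\Delta S\times D_1-S_2\Delta D$. In Point 2, each $S_tD_t$ is integrable by independence, hence so is $\Delta Y(0)$ by \eqref{eq:model}.}
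By \eqref{eq:model}, and by Assumptions \ref{hyp:fd} and \ref{hyp:path} respectively,
\begin{align}
E(\Delta Y-\Delta S\times D_1\mid\Delta D)&=E(\Delta Y(0)+S_2\Delta D\mid\Delta D)=c+E(S_2)\Delta D,\label{eq:one}\\
E(\Delta Y\mid D_1,D_2)&=c+E(S_1)(-D_1)+E(S_2)D_2.\label{eq:two}
\end{align}
Apply $b$ to both lines. The conditioning drops out, because by iterated expectations $W$ and $E(W|Z)$ have the same covariance with any function of $Z$. Thus \eqref{eq:one} gives $\beta-b(\Delta S\times D_1)=E(S_2)$, and \eqref{eq:two} gives $\beta=b(-D_1)E(S_1)+b(D_2)E(S_2)$. These last two slopes are $w_1$ and $w_2$, since their numerators are $V(D_t)-cov(D_1,D_2)$ and they sum to $b(\Delta D)=1$. \textbf{QED.}

\paragraph{Comparison with the original proof.}
ACL add and subtract $S_2D_1$ in \eqref{eq:model}. For each point, they then split $cov(\Delta D,\Delta Y)$ into three terms. Evaluating those terms takes three consequences of independence, which are left to the reader to verify:
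\begin{gather*}
cov(\Delta D,\Delta Y(0))=0,\qquad cov(\Delta D,S_2\Delta D)=E(S_2)V(\Delta D),\\
cov(\Delta D,\Delta S\times D_1)=E(\Delta S)cov(\Delta D,D_1).
\end{gather*}
For Point 2, they must finally expand $V(\Delta D)E(S_2)+cov(\Delta D,D_1)E(\Delta S)$ and collect terms by period, which undoes the initial addition and subtraction. In the proof above, the unobservables are averaged out first, so the only covariances evaluated are between treatments. Equation \eqref{eq:two} keeps the two periods separate, so there are no terms to collect.

\paragraph{Mean independence is enough.}
Integrability aside, random assignment is used only to write \eqref{eq:one} and \eqref{eq:two}. Point 1 therefore holds whenever $\Delta Y(0)$ and $S_2$ are integrable and mean independent of $\Delta D$. Point 2 holds whenever $U$ is integrable and mean independent of $(D_1,D_2)$. For example, the dispersion of the effects may depend on the treatments.

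\paragraph{The weights are regression slopes.}
The proof gives $w_1=-b(D_1)$ and $w_2=1+b(D_1)$. Both weights are nonnegative if and only if the slope from regressing $D_1$ on $\Delta D$ lies in $[-1,0]$. In their application, ACL find that $D_1$ and $\Delta D$ are positively correlated, and also that $w_1<0$. These two findings are equivalent.

\section{The same step handles the alternative estimators.}\label{sec:alt}

ACL's alternative estimators regress an outcome $W$ on a treatment variable $T$, controlling for the mean of $T$ given some predetermined variables $X$. One statement covers them all.

\begin{thm}\label{thm:alt}
Let $W=A+ST$ with $T\indep(A,S)\mid X$. Suppose that $W$ and $T$ have finite second moments, $S$ is integrable, and $E(V(T|X))>0$. The coefficient on $T$ in the regression of $W$ on an intercept, $T$, and $E(T|X)$ is
$$E\left(\frac{V(T|X)}{E(V(T|X))}E(S|X)\right).$$
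\end{thm}
\textbf{Proof}\\
Replacing the regressor $T$ by $R=T-E(T|X)$ leaves its coefficient unchanged and makes it orthogonal to the other regressors. The coefficient is therefore $E(RW)/E(R^2)$, where $E(R^2)=E(V(T|X))$. Given $X$, $ST$ is integrable by independence, hence so is $A$, and
$$E(W|T,X)=E(A|X)+E(S|X)T.$$
Multiplying by $R$ and averaging given $X$ yields $E(RW|X)=E(S|X)V(T|X)$. Taking expectations completes the proof. \textbf{QED.}

\paragraph{Recovering ACL's Theorems 2 to 4.}
Their Theorem 2 assumes that $\Delta D\indep U\mid D_1$. Their Theorem 3 extends the linear model to a date zero, and assumes that $\Delta D\indep(U,Y_1(0)-Y_0(0),S_0)\mid D_0,D_1$. Their Theorem 4 assumes that $D_2\indep(Y_2(0),S_2)\mid D_1,Y_1$. Their conclusions are those of Theorem \ref{thm:alt} under the following substitutions.

\begin{center}
\small
\begin{tabular}{llllll}
\toprule
ACL result & $W$ & $T$ & $X$ & $S$ & $A$\\
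\midrule
Theorem 2 & $\Delta Y$ & $\Delta D$ & $D_1$ & $S_2$ & $\Delta Y(0)+\Delta S\times D_1$\\
Theorem 3 & $\Delta Y$ & $\Delta D$ & $(D_0,D_1)$ & $S_2$ & $\Delta Y(0)+\Delta S\times D_1$\\
Theorem 3, placebo & $Y_1-Y_0$ & $\Delta D$ & $(D_0,D_1)$ & $0$ & $Y_1(0)-Y_0(0)+S_1D_1-S_0D_0$\\
Theorem 4 & $Y_2$ & $D_2$ & $(D_1,Y_1)$ & $S_2$ & $Y_2(0)$\\
\bottomrule
\end{tabular}
\end{center}

In each row, $(A,S)$ is a function of $X$ and of the unobservables in the corresponding assumption, so $T\indep(A,S)\mid X$. Also, $X$ contains $D_1$, so $V(T|X)=V(D_2|X)$, the variance that appears in ACL's weights. In the placebo row $S=0$, so the coefficient is zero.

\section{Conclusion}

Under random assignment, conditioning on the assigned variable turns a linear model with random coefficients into one with constant coefficients. ACL's bias formula and their weights then follow from the linearity of a regression slope.

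\end{document}
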